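# Optimal Regret for Heteroskedastic Bandits with Unknown Dispersion and Unknown Corruption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear and generalized linear bandits with adaptively chosen arm sets and unobserved noise variances. Rewards are perturbed by an unknown total amount $Z$ before the arms are drawn, and by at most $C$ afterwards. We give a one-pass, polynomial-time algorithm, DW-OMD. For linear rewards, its regret is $\widetilde O(d\sqrt\Lambda+\sqrt d\,Z+dC+d^{3/2})$ with high probability, where $\Lambda$ is the realized total variance. Each of the first three terms is necessary. The same run has regret $\widetilde O(d^2/\Delta_{\min}+\sqrt d\,Z+dC)$, where $\Delta_{\min}$ is the smallest gap. For self-concordant links, the regret is $\widetilde O\big(d\sqrt{\sum_t g_t\dot\mu_{t,\star}}+\kappa d(Z+C+1)+\kappa d^2\bar g\big)$, where the dispersions $g_t\le\bar g$ are never revealed. This recovers the guarantee of Kim, Lee and Yun (2026) without their observed dispersions or their likelihood model, and answers their questions on unknown dispersion and on unknown weak corruption. The main tool is an exploration design that shrinks the effect of any perturbation fixed before the draw by a factor $\sqrt d$, at no cost in the variance term.

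## 1 Introduction

**Generalized Linear Bandits.** In a generalized linear bandit (GLB), arm $x\in\mathbb R^d$ has mean reward $\mu(\langle x,\theta_\star\rangle)$ for a known link $\mu$ and an unknown $\theta_\star$ (Filippi et al., 2010). Kim, Lee and Yun (2026) recently treated time-varying noise and adversarial corruption together. Their one-pass algorithm HCW-GLB-OMD has an optimal leading term and an additive corruption term. It requires the dispersion of every reward, an exact exponential-family likelihood, and a bound on all corruption. They leave the removal of each requirement open.

**Heteroskedasticity.** Without corruption, linear bandits admit regret $\widetilde O(d\sqrt\Lambda+d)$, whether the variances are revealed (Zhou and Gu, 2022) or not (Zhao et al., 2023). The corruption-robust versions that we know of weight each observation by its revealed variance or dispersion (Zhao et al., 2021; Yu et al., 2025; Tani and Futami, 2026; Kim et al., 2026).

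**Adversarial Corruptions.** A *strong* adversary acts after seeing the arm. Its budget $C$ costs $dC$ (Bogunovic et al., 2021), and no learner adapts to an unknown $C$ (He et al., 2022, Theorem 4.12). A *weak* adversary commits to a perturbation of all arms before the learner draws one. This also covers a misspecified model. Its total $Z$ can be unknown, and with a fixed arm set the optimal regret is $d\sqrt T+\sqrt d\,Z$ (Liu et al., 2024).

Adapting to $Z$ conflicts with adapting to $\Lambda$. To detect corruption, a learner must keep checking arms that look bad, and earlier methods for changing arm sets pay for these checks out of a $\sqrt T$ allowance. That allowance disappears when the noise is small. Rare checks also carry large importance weights, and the adversary may put all of the noise on them.

**Table 1.** Regret bounds, without logarithmic factors. In every row $Z$ is unknown and $C$ is known.

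| Algorithm | Regret | Link | Needs variances |
|---|---|---|---|
| Zhao et al. (2023) | $d\sqrt\Lambda+d$, no corruption | Linear | No |
| Zhao et al. (2021) | $(Z+1)^2(d\sqrt\Lambda+\sqrt{dT})$ | Linear | Yes |
| Wei et al. (2022) with He et al. (2022) | $d\sqrt T+dZ$ | Linear | No |
| Liu et al. (2024), fixed arm set | $d\sqrt T+\sqrt d\,Z$ | Linear | No |
| **Theorem 2** | $d\sqrt\Lambda+\sqrt d\,Z+dC+d^{3/2}$ | Linear | No |
| **Theorem 2** | $d^2/\Delta_{\min}+\sqrt d\,Z+dC$ | Linear | No |
| Lower bound (Theorem 4) | $d\sqrt\Lambda+\sqrt d\,Z+dC$ | Linear | |
| Yu et al. (2025) | $\kappa d\sqrt\Lambda+\kappa d(C+1)$ | General | Yes |
| Kim et al. (2026) | $d\sqrt{\sum_tg_t\dot\mu_{t,\star}}+\kappa d(C+1)+\kappa d^2\max_tg_t$ | Self-concordant | Yes |
| **Theorem 3** | $d\sqrt{\sum_tg_t\dot\mu_{t,\star}}+\kappa d(Z+C+1)+\kappa d^2\bar g$ | Self-concordant | No |

**Interaction Protocol.** Fix $T\ge2$. The adversary knows $\theta_\star$, the algorithm and the whole past. Round $t$ has four steps.

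1. The adversary reveals an arm set $\mathcal X_t$ and secretly fixes $\xi_t:\mathcal X_t\to\mathbb R$.
2. The learner draws $x_t$ from a distribution $p_t$ on $\mathcal X_t$.
3. The adversary sees $x_t$ and picks a law for the noise $\varepsilon_t$, with mean zero and variance $\sigma_t^2$. The reward is $r_t=\mu(\langle x_t,\theta_\star\rangle)+\xi_t(x_t)+\varepsilon_t$.
4. The adversary sees $r_t$ and picks $c_t$. The learner observes only $\tilde r_t=r_t+c_t$.

The learner is given $C\ge\sum_t|c_t|$, which may be zero. It is told nothing about the random quantities
$$\Lambda=\sum_{t=1}^T\sigma_t^2,\qquad Z=\sum_{t=1}^T\|\xi_t\|_\infty .$$
Let $x_{t,\star}$ maximize $\langle x,\theta_\star\rangle$ over $\mathcal X_t$, and define
$$\Delta_t(x)=\mu(\langle x_{t,\star},\theta_\star\rangle)-\mu(\langle x,\theta_\star\rangle),\qquad \mathrm{Reg}(T)=\sum_{t=1}^T\Delta_t(x_t).$$
Regret measured with the perturbed means differs from this by at most $2Z$.

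**Contributions.** We ask:

> *Can one efficient algorithm have optimal variance-dependent regret and an optimal additive corruption term, when it knows neither the variances nor the amount of weak corruption?*

1. **Linear rewards.** The answer is yes (Theorem 2). The horizon enters only through logarithms, and the same algorithm has gap-dependent logarithmic regret. To our knowledge, for changing arm sets, neither kind of bound was known with an additive term $\mathrm{poly}(d)\,Z$ for unknown $Z$.
2. **Self-concordant links.** The bound of Kim et al. holds without dispersions or a likelihood, and unknown weak corruption costs no more than their known budget (Theorem 3).
3. **Diluted exploration.** A greedy design (Lemma 1) controls noise, strong corruption and weak corruption with a single estimator.

**Notation.** Let $\mathcal F_t$ contain everything determined before $x_t$ is drawn, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. For a distribution $p$ and a function $f$ on $\mathcal X_t$, put $\langle p,f\rangle=\sum_xp(x)f(x)$ and $\Delta_t(p)=\langle p,\Delta_t\rangle$. Let $\dot\mu_{t,\star}=\dot\mu(\langle x_{t,\star},\theta_\star\rangle)$ and $\Delta_{\min}=\min_t\min_{x\ne x_{t,\star}}\Delta_t(x)$. We write $\|u\|_A^2=u^\top Au$, and $\|\cdot\|_*$ is the nuclear norm. The symbols $\widetilde O$ and $\lesssim_{\log}$ hide polynomials in $\log(T/\delta)$ and in the constants $S,R_s$ below.

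## 2 Assumptions

**Assumption 1.** Each $\mathcal X_t$ is a finite subset of the unit ball. The parameter lies in $\Theta=\{\theta:\|\theta\|\le S\}$ for a known $S\ge1$.

**Assumption 2.** On $[-S,S]$, the link satisfies $|\mu|\le1$, $1/\kappa\le\dot\mu\le1$ and $|\ddot\mu|\le R_s\dot\mu$.

**Assumption 3.** The rewards $r_t,\tilde r_t$ and all perturbed means $\mu(\langle x,\theta_\star\rangle)+\xi_t(x)$ lie in $[-1,1]$.

The *linear case* is $\mu(z)=z$ with $S=\kappa=1$ and $R_s=0$. Nonlinear links need one more condition.

**Assumption 4.** For a known $\bar g$ and unobserved $g_t\in[0,\bar g]$, we have $\sigma_t^2\le g_t\big(\dot\mu(\langle x_t,\theta_\star\rangle)+|\xi_t(x_t)|\big)$.

In an exponential family, $g_t$ is the dispersion. For the logistic link, every reward law on $[0,1]$ satisfies Assumption 4 with $\bar g=1$.

Our regret bounds do not depend on $|\mathcal X_t|$. Other reward ranges reduce to $[-1,1]$ by scaling. Gaussian and Poisson rewards with dispersion at most $\bar g$ can first be clipped at a level, logarithmic in $T$, that shifts each mean by at most $1/T$. Clipping increases neither variances nor corruptions, and adding the shifts to $c_t$ raises $C$ by at most one.

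## 3 Our Algorithm: DW-OMD

Diluted and Whitened Online Mirror Descent (DW-OMD) runs logarithmically many base learners that differ only in their step sizes. A master mixes their proposals, and a separate predictor measures the noise.

### 3.1 Overview of the Algorithm

For a sufficiently large absolute constant $c_0$, set
$$N=\lceil\log_2T\rceil+2,\quad \iota=\log\frac{9NT}{\delta},\quad \beta=S+11\iota,\quad \eta=1+2R_sS,$$
$$\Gamma=c_0\eta d\beta\iota^2,\quad B_1=C+6\beta,\quad \bar B=B_1+3\bar g\eta^2\beta d .$$
Note that $N\le2\iota$. The quantity $\bar B$ plays no role in the linear case. Let $\mathcal Q$ be the set of distributions on $[N]$ whose entries are all at least $1/(NT)$.

> **Algorithm 1: DW-OMD.** Start with $\phi_1=0$ and $H_{0,i}=0$ for $i\in[N]$. In round $t$:
>
> 1. Get a distribution $p_{t,i}$ on $\mathcal X_t$ from each base $i$. Set $h_t(x)=\mu(\langle x,\phi_t\rangle)$, $\bar y_{t,i}=\langle p_{t,i},h_t\rangle$ and $G_t=\Gamma(B_t+\kappa R_s\bar B)$.
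> 2. Let $q_t$ maximize $\langle q,\bar y_t+\sum_{s<t}y_s\rangle+4G_t\sum_i\log q_i$ over $\mathcal Q$.
> 3. Draw $x_t\sim p_t=\sum_iq_{t,i}p_{t,i}$ and compute $e_t=\tilde r_t-h_t(x_t)$.
> 4. Set $\chi_{t,i}=p_{t,i}(x_t)/p_t(x_t)-1$, $H_{t,i}=\max\{H_{t-1,i},G_t/q_{t,i}\}$, and $y_{t,i}=\bar y_{t,i}+\chi_{t,i}e_t+H_{t,i}-H_{t-1,i}$.
> 5. Update every base by (1).
> 6. Let $\phi_{t+1}$ be the Euclidean projection of $\phi_t+e_tx_t/2$ onto $\Theta$. Set $B_{t+1}^2=B_t^2+\omega_t^2e_t^2$, where $\omega_t=1-p_t(x_t)$ in the linear case and $\omega_t=1$ otherwise.

We drop the index $i$ from the internal variables of a base. It stores $(\theta_t,V_t)$, starting from $(0,I)$. In each round it forms a matrix $A_t\succeq0$, a vector $w_t$ and a step size $\alpha_t$, and sets
$$V_{t+1}=V_t^{1/2}(I+\alpha_tA_t)V_t^{1/2},\qquad
\theta_{t+1}=\arg\min_{\theta\in\Theta}\big\|\theta-\theta_t-\alpha_tV_{t+1}^{-1}V_t^{1/2}w_t\big\|_{V_{t+1}}. \tag{1}$$

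### 3.2 Diluted Exploration for Linear Rewards

The procedure $\mathrm{Design}(K,s)$ takes $s>0$ and a finite $K\subset\mathbb R^d$ with $\|y\|\le\varrho s$ on $K$, where $\varrho\ge1$. Put $D=d(3+4\log_2\varrho)$. The procedure builds a list, with repetitions allowed. It starts from $M=I$ and adds $yy^\top/s^2$ to $M$ whenever it appends $y$.

- **Phase 1.** While some $y\in K$ has $y^\top M^{-1}y>s^2$, append one. Let $m$ be the number of steps.
- **Phase 2.** Repeat $m$ times: append a maximizer of $y^\top M^{-1/2}y$ over $K$.

With the final $M$, it returns the list $y_1,\dots,y_{2m}$ and
$$\pi=\frac1{2\sqrt{mD}},\qquad z_k=\frac{M^{-1/2}y_k}{s},\qquad A=\pi\sum_kz_ky_k^\top .$$
If $m=0$, it returns $\pi=0$ and $A=0$.

**Lemma 1 (Diluted design).** We have $m\le D$ and $2m\pi\le1$, and $A$ is symmetric positive semidefinite. For all $u\in\mathbb R^d$ and $y\in K$:

1. $\|z_k\|\le1$ for every $k$;
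2. $\pi\sum_k|\langle z_k,u\rangle|\le\|u\|/\sqrt d$;
3. $2m\pi s\le3\operatorname{tr}A$;
4. $|\langle y,u\rangle|\le s\|u\|+4\sqrt{D\operatorname{tr}A}\,\|u\|_A$.

Think of $y_k$ as explored with probability $\pi$, and of $z_k$ as the direction of the resulting update. Part 1 limits the influence of one observation. Part 2 limits the influence of a perturbation fixed in advance. Part 3 charges the cost of exploration to the growth of $\log\det V_t$. Part 4 says that a large error on any arm produces progress.

**Proposal.** Let $\hat x$ maximize $\langle x,\theta_t\rangle$ over $\mathcal X_t$. For $\ell\in[N]$, put $\gamma_\ell=2^{2-\ell}$ and $s_\ell=\gamma_\ell/(2\beta)$. Run $\mathrm{Design}(K_\ell,s_\ell)$ with $\varrho=8\beta T$ and
$$K_\ell=\{V_t^{-1/2}(x-\hat x):x\in\mathcal X_t,\ \langle\hat x-x,\theta_t\rangle\le\gamma_\ell\}.$$
Call the outputs $\pi_\ell$, $z_{\ell,k}$, $A^{(\ell)}$, and let $x_{\ell,k}$ be the listed arms. The proposal $p_{t,i}$ gives mass $\pi_\ell/(2N)$ to each list entry $x_{\ell,k}$. The remaining mass, at least $1/2$, goes to $\hat x$.

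**Update.** Define
$$\nu_t(x)=\frac1{2N}\sum_{\ell,k}\pi_\ell z_{\ell,k}\big(\mathbf 1\{x=x_{\ell,k}\}-\mathbf 1\{x=\hat x\}\big).$$
Apply (1) with
$$A_t=\frac1{2N}\sum_\ell A^{(\ell)},\qquad \alpha_t=\frac18\min\Big\{2^{-i},\frac{q_{t,i}}{B_t}\Big\},$$
$$w_t=\sum_x\nu_t(x)\big(h_t(x)-\langle x,\theta_t\rangle\big)+\frac{\nu_t(x_t)}{p_t(x_t)}e_t .$$

### 3.3 Base Learners for Nonlinear Links

The base proposes the point mass at a maximizer $a_t$ of $\langle x,\theta_t\rangle+\beta\|x\|_{V_t^{-1}}$. Write $V_t^{-1/2}a_t=s_tz_t$ with $s_t\in[0,1]$ and $\|z_t\|=1$, and put $\dot\mu_t=\dot\mu(\langle a_t,\theta_t\rangle)$. The round is *fine* if $R_s\beta s_t\le1$ and *coarse* otherwise. Let $B'_t=B_t$ in fine rounds and $B'_t=\bar B$ in coarse rounds. Apply (1) with
$$A_t=\frac{\dot\mu_ts_t}{\eta}z_tz_t^\top,\qquad \alpha_t=\frac18\min\Big\{2^{-i},\frac{q_{t,i}}{B'_t}\Big\},\qquad
w_t=\frac{\mathbf 1\{x_t=a_t\}}{p_t(a_t)}\big(\tilde r_t-\mu(\langle a_t,\theta_t\rangle)\big)z_t .$$

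**Computation.** DW-OMD keeps $O(d^2\log T)$ numbers between rounds. A round takes $\widetilde O(|\mathcal X_t|d^3+d^4)$ arithmetic operations in the linear case and $\widetilde O(|\mathcal X_t|d^2+d^3)$ otherwise. Step 2 and the projection in (1) reduce to one-dimensional root finding.

### 3.4 A Likelihood-Free Confidence Sequence

Both kinds of base rely on one result about (1). Put $u_t=V_t^{1/2}(\theta_\star-\theta_t)$.

**Theorem 1.** Suppose that $\alpha_tw_t=\alpha_t\bar w_t+n_t+k_t$, where $A_t,\alpha_t,\bar w_t$ are $\mathcal F_t$-measurable, $0<\alpha_t\le1/8$, $\mathbb E_tn_t=0$, $\|n_t\|\le1$, and
$$\|A_tV_t^{1/2}\|_*\le1,\qquad \max\{\|u_t\|_{A_t}^2,\|\bar w_t\|^2\}\le\langle\bar w_t,u_t\rangle. \tag{2}$$
Let $P_t=\alpha_t\langle\bar w_t,u_t\rangle$. Then $\sum_t\alpha_t\operatorname{tr}A_t\le4d\iota$ always. Moreover, with probability at least $1-2e^{-\iota}$, the conditions
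$$\sum_{t\le T}\|k_t\|\le1,\qquad \sum_{t\le\tau}\mathbb E_t\|n_t\|^2\le2\iota+\frac1{12\beta}\sum_{t\le\tau}P_t\quad\text{for all }\tau\le T \tag{3}$$
imply that $\max_t\|u_t\|\le\beta$ and $\sum_tP_t\le4\beta^2$.

Here $\bar w_t$ is the signal, $n_t$ is the noise and $k_t$ is the corruption. The proof is in Appendix A.

### 3.5 Technical Novelties

**Normalized updates replace variance weights.** Every update direction has length at most one in the geometry of $V_t$. The confidence radius is therefore logarithmic, and a base with step size $\alpha$ has regret about $d/\alpha$. Noise and strong corruption only require $1/\alpha\gtrsim\sqrt\Lambda+C$, which the running sum $B_t$ certifies. No individual variance is estimated.

**Dilution by effective dimension.** The target $\sqrt d\,Z$ requires $1/\alpha\approx Z/\sqrt d$, so weak corruption must be damped by $\sqrt d$. Uniform subsampling would slow learning by the same factor. Lemma 1 instead explores with probability $\sqrt{m/D}$, where $m$ measures the number of uncertain directions. When $m$ is small, errors are quick to detect and infrequent exploration suffices. When $m$ is large, the random choice of arm supplies the damping.

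**Whitening.** That last step fails if updates are made along the arms themselves. When all arms share a large common component, a constant perturbation pushes every update the same way. The vectors $z_k$ remove this effect. Phase 2 ensures that the whitened updates still correct every direction fast enough.

**A master with no $\sqrt T$ cost.** The master pays only for the residuals $\omega_te_t$. Its bonus $H_{T,i}$ cancels the cost of running base $i$ with small probability, including noise and strong corruption aimed at the rounds where that base is followed.

## 4 Regret Upper Bounds

**Theorem 2 (Linear rewards).** In the linear case, under Assumptions 1 and 3, DW-OMD satisfies both
$$\mathrm{Reg}(T)\lesssim_{\log}d\sqrt{\Lambda+Z}+\sqrt d\,Z+d(C+1)$$
and
$$\mathrm{Reg}(T)\lesssim_{\log}\frac{d^2}{\Delta_{\min}}+\sqrt d\,Z+d(C+1)$$
with probability at least $1-\delta$.

Since $2d\sqrt Z\le\sqrt d\,Z+d^{3/2}$, the first bound implies the one in the abstract. The quantities $\Lambda$, $Z$ and $\Delta_{\min}$ take their realized values. For example, with noiseless rewards and $C=0$, the regret is $\widetilde O(\sqrt d\,Z+d^{3/2})$ at every horizon.

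**Theorem 3 (Self-concordant links).** Under Assumptions 1–4, DW-OMD with the bases of Section 3.3 satisfies, with probability at least $1-\delta$,
$$\mathrm{Reg}(T)\lesssim_{\log}d\sqrt{\sum_{t=1}^Tg_t\dot\mu_{t,\star}}+\kappa d(Z+C+1)+\kappa d^2\bar g .$$

For $Z=0$ this is the bound of Kim et al. (2026), except that the transient term has the known bound $\bar g$ in place of $\max_tg_t$. The leading term depends on the actual dispersions, which the algorithm never sees.

**Proof Sketch.** Take the first base with $2^i\ge Z/\sqrt d$, or with $2^i\ge Z$ for a nonlinear link. It satisfies (3). In the linear case, Theorem 1 and Lemma 1 bound the regret of its proposals by about $d\,(2^i+\max_tB_t/q_{t,i})$. The master's bonus removes the second term at a cost of about $dB_T$. The predictor gives $B_T\lesssim_{\log}\sqrt{\Lambda+Z}+C+1$. Also, $\omega_t$ is small on average when $p_t$ concentrates on the optimal arm, which gives the gap-dependent bound. Appendix C has the full proofs.

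## 5 Regret Lower Bounds

The following bounds use known constructions, due respectively to Dani et al. (2008), Lattimore et al. (2020) and Bogunovic et al. (2021). Appendix D verifies them under our assumptions.

**Theorem 4.** In the linear case, every learner has the following hard instances, even if it is told $\Lambda_0$, $Z_0$ and $C$.

1. If $T\ge d^2$ and $0<\Lambda_0\le T$, some instance with $\Lambda\le\Lambda_0$ and $Z=C=0$ has $\mathbb E\,\mathrm{Reg}(T)\ge d\sqrt{\Lambda_0}/8$.
2. Let $\gamma=\sqrt{5\log(2T)/d}$. If $\gamma\le1/2$ and $\gamma\le Z_0\le\gamma T$, some instance with $Z\le Z_0$ and $\Lambda=C=0$ has $\mathbb E\,\mathrm{Reg}(T)\ge Z_0/(8\gamma)$.
3. If $d\ge4$ and $1\le C\le T/d$, some instance with $\Lambda=Z=0$ has $\mathbb E\,\mathrm{Reg}(T)=\Omega(dC)$.

**Tightness.** In these ranges the minimax regret is $d\sqrt\Lambda+\sqrt d\,Z+dC$, up to logarithmic factors and an additive $d^{3/2}$. The leading term of Theorem 3 matches the local minimax lower bound of Kim et al. (2026), which holds even when dispersions are observed.

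## 6 Conclusion

For linear rewards, hiding both the variances and the amount of weak corruption leaves the minimax rate unchanged, up to logarithms and an additive $d^{3/2}$. For self-concordant links, the optimal leading term needs neither dispersions nor a likelihood. For those links we do not show that the coefficient $\kappa d$ of $Z$ is optimal, because our whitening step relies on linearity.

## A Proof of Theorem 1: Confidence Sequence

**Potential.** Since $V_t\succeq I$, the first condition in (2) gives $\operatorname{tr}A_t\le1$ and $\operatorname{tr}(V_t^{1/2}A_tV_t^{1/2})\le\sqrt{\operatorname{tr}V_t}$. Hence $\sqrt{\operatorname{tr}V_t}$ grows by at most $1/2$ per round. By the AM–GM inequality, $\log\det V_{T+1}\le2d\log(1+T)\le2d\iota$. Also,
$$\log\det V_{t+1}-\log\det V_t=\log\det(I+\alpha_tA_t)\ge\tfrac12\alpha_t\operatorname{tr}A_t .$$
Summing over $t$ proves the first claim.

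**Error recursion.** The projection in (1) does not increase the $V_{t+1}$-distance to $\theta_\star$. Therefore
$$\|u_{t+1}\|^2\le\|u_t\|^2+\alpha_t\|u_t\|_{A_t}^2-2\alpha_t\langle w_t,u_t\rangle+\alpha_t^2\|w_t\|^2 .$$
By (2), $\alpha_t\|u_t\|_{A_t}^2\le P_t$ and $\alpha_t^2\|w_t\|^2\le3\alpha_tP_t+3\|n_t\|^2+3\|k_t\|^2$. As $3\alpha_t\le1/2$,
$$\|u_{t+1}\|^2\le\|u_t\|^2-\tfrac12P_t-2\langle n_t+k_t,u_t\rangle+3\|n_t\|^2+3\|k_t\|^2. \tag{4}$$

**Concentration.** Let $W_\tau=\sum_{t\le\tau}\mathbb E_t\|n_t\|^2$. Apply Lemma 5 (Appendix E) to $-\langle n_t,u_t\rangle\mathbf 1\{\|u_t\|\le\beta\}/\beta$ and to $\|n_t\|^2$. With probability at least $1-2e^{-\iota}$, their partial sums up to any $\tau$ are at most $W_\tau+\iota$ and $2W_\tau+\iota$.

Assume (3), and suppose inductively that $\|u_t\|\le\beta$ for $t\le\tau$. This holds for $\tau=1$ because $\|u_1\|\le S$. Summing (4) gives
$$\begin{aligned}\|u_{\tau+1}\|^2+\tfrac12\sum_{t\le\tau}P_t&\le S^2+(2\beta+6)W_\tau+(2\beta+3)(\iota+1)\\&\le S^2+3\beta W_\tau+5\beta\iota\\&\le S^2+11\beta\iota+\tfrac14\sum_{t\le\tau}P_t .\end{aligned}$$
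Since $S^2+11\beta\iota\le\beta^2$ and $P_t\ge0$, both conclusions follow. ∎

## B Proof of Lemma 1: Diluted Design

If $m=0$, then $\|y\|\le s$ on $K$ and all claims hold. Assume $m\ge1$, and write $v=y/s$ for $y\in K$.

**Size.** Each step of Phase 1 at least doubles $\det M$. With $a=m/d$, the AM–GM inequality gives $2^a\le1+a\varrho^2$. If $a\ge1$, the right side is at most $2a\varrho^2\le2^{(a+3)/2}\varrho^2$, so $a\le3+4\log_2\varrho$. In all cases $m\le D$, and $2m\pi=\sqrt{m/D}\le1$.

Put $Q=M^{1/2}-M^{-1/2}$. Then $A=s\pi M^{-1/2}(M-I)=s\pi Q\succeq0$.

**Part 1.** From the end of Phase 1 onward, $v^\top M^{-1}v\le1$ for every $v$.

**Part 2.** We have $\sum_kz_kz_k^\top=I-M^{-1}\preceq I$. By Cauchy–Schwarz,
$$\pi\sum_k|\langle z_k,u\rangle|\le\pi\sqrt{2m}\,\|u\|=\|u\|/\sqrt{2D}.$$

**Part 3.** For $\lambda\ge1$ we have $\sqrt\lambda-1/\sqrt\lambda\ge\log\lambda$. Hence $\operatorname{tr}Q\ge\log\det M\ge m\log2$, and $2/\log2<3$.

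**Part 4.** Consider a step of Phase 2, from $M'$ to $M''=M'+vv^\top$. Since $v^\top M'^{-1}v\le1$, we have $M''\preceq2M'$. The map $X\mapsto\operatorname{tr}X^{1/2}$ is concave and $X\mapsto X^{-1/2}$ reverses the semidefinite order. With the greedy choice of $v$, this gives
$$\operatorname{tr}M''^{1/2}-\operatorname{tr}M'^{1/2}\ge\frac{v^\top M''^{-1/2}v}{2}\ge\frac{v^\top M'^{-1/2}v}{2\sqrt2}\ge\frac{\max_{v'}v'^\top M^{-1/2}v'}{2\sqrt2}.$$
The $m$ increments add up to at most $\operatorname{tr}(M^{1/2}-I)\le\operatorname{tr}Q$. So every $v$ satisfies $v^\top M^{-1/2}v\le2\sqrt2\operatorname{tr}Q/m$.

Now write $\langle v,u\rangle=\langle M^{-1}v,u\rangle+\langle v,(I-M^{-1})u\rangle$. The first term has absolute value at most $\|u\|$. For the second, note that $(I-M^{-1})M^{1/2}(I-M^{-1})\preceq Q$. Hence
$$\langle v,(I-M^{-1})u\rangle^2\le\frac{2\sqrt2}{m}\operatorname{tr}Q\,\|u\|_Q^2=\frac{8\sqrt2D}{s^2}\operatorname{tr}A\,\|u\|_A^2 .$$
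Taking square roots and multiplying by $s$ proves the claim. ∎

## C Proofs of Theorems 2 and 3: Regret Upper Bounds

We apply Lemma 5 at most $4N+5$ times, counting its use in Theorem 1 for every base. We work on the event that all these applications succeed, which has probability at least $1-\delta$. The base $i$ can then be chosen after $Z$ is realized. Write
$$e_t^\circ=r_t-h_t(x_t),\quad v_t=\frac{\mathbb E_t[(\omega_te_t^\circ)^2]}{B_t^2},\quad \overline{\mathrm{Reg}}=\sum_t\Delta_t(p_t),\quad \mathrm{Reg}_i=\sum_t\Delta_t(p_{t,i}).$$
Each of $|e_t|$, $|e_t^\circ|$, $|\varepsilon_t|$, $|c_t|$, $\|\xi_t\|_\infty$ and $\Delta_t(x)$ is at most $2$.

### C.1 The Noise Level

**Lemma 2.**

1. $\sum_t\omega_t^2e_t^2/B_t^2\le2\iota$ and $\sum_tv_t\le16\iota$.
2. $B_T\lesssim_{\log}\sqrt{\Lambda+Z}+C+1$.
3. In the linear case, $B_T^2\le B_1^2+16\,\overline{\mathrm{Reg}}/\Delta_{\min}+4\iota$.

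*Proof.* For Part 1, use $a\le2\log(1+a)$ on $[0,1]$. The first sum is at most $2\log(B_{T+1}^2/B_1^2)\le2\iota$. Since $\sum_tc_t^2\le B_1^2$, it follows that $\sum_t(\omega_te_t^\circ)^2/B_t^2\le4\iota+2\le6\iota$. Lemma 5 then gives $\sum_tv_t\le16\iota$.

For Part 2, put $\lambda_t=\langle x_t,\theta_\star-\phi_t\rangle$. Write $e_t=\psi_t+o_t$, where $\psi_t=\mu(\langle x_t,\theta_\star\rangle)-h_t(x_t)$ and $o_t=\varepsilon_t+\xi_t(x_t)+c_t$. Because $0<\dot\mu\le1$, we have $\lambda_t\psi_t\ge\psi_t^2$. Thus
$$\|\phi_{t+1}-\theta_\star\|^2-\|\phi_t-\theta_\star\|^2\le-\lambda_te_t+\tfrac14e_t^2\le-\tfrac12\psi_t^2-\lambda_to_t+\tfrac12o_t^2 .$$
Apply Lemma 5 to $-\lambda_t\varepsilon_t/(4S)$ and to $\varepsilon_t^2/4$, conditioning also on $x_t$ and the noise law. This gives $-\sum_t\lambda_t\varepsilon_t\le S\Lambda+4S\iota$ and $\sum_t\varepsilon_t^2\le2\Lambda+4\iota$. Also $|\lambda_t|\le2S$ and $o_t^2\le3\varepsilon_t^2+6\|\xi_t\|_\infty+6|c_t|$. Summing the display yields
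$$\sum_te_t^2\le2\sum_t(\psi_t^2+o_t^2)=O\big(S^2+S(\Lambda+Z+C+\iota)\big).$$

For Part 3,
$$\mathbb E_t\omega_t=1-\sum_xp_t(x)^2\le2\big(1-p_t(x_{t,\star})\big)\le2\Delta_t(p_t)/\Delta_{\min}.$$
Lemma 5 gives $\sum_t\omega_t\le4\,\overline{\mathrm{Reg}}/\Delta_{\min}+\iota$. Finally, $B_T^2\le B_1^2+4\sum_t\omega_t$. ∎

### C.2 Regret of a Base

**Lemma 3.** Let $Z'=Z/\sqrt d$ in the linear case and $Z'=Z$ otherwise. If $2^i\ge Z'$, then
$$\mathrm{Reg}_i\le\Gamma(1+\kappa R_s)2^i+\tfrac14H_{T,i}.$$

*Proof in the linear case.*

**Step (i): the hypotheses of Theorem 1.** The construction and Parts 1–2 of Lemma 1 give
$$\sum_x\nu_t(x)=0,\quad\|\nu_t(x)\|\le p_{t,i}(x),\quad\sum_x|\langle\nu_t(x),u\rangle|\le\frac{\|u\|}{\sqrt d},\quad\sum_x\nu_t(x)x^\top=A_tV_t^{1/2}. \tag{5}$$
Hence $\|A_tV_t^{1/2}\|_*\le1$ and $A_t\preceq I$. So (2) holds with $\bar w_t=A_tu_t$.

Let $\zeta_t=\alpha_t\nu_t(x_t)e_t^\circ/p_t(x_t)$. Then $\alpha_tw_t=\alpha_t\bar w_t+n_t+k_t$ with
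$$n_t=\zeta_t-\mathbb E_t\zeta_t,\qquad k_t=\alpha_t\sum_x\nu_t(x)\xi_t(x)+\alpha_t\frac{\nu_t(x_t)}{p_t(x_t)}c_t .$$
The first two properties in (5) give
$$q_{t,i}\|\nu_t(x)\|\le\min\{p_t(x),1-p_t(x)\}\le2p_t(x)\big(1-p_t(x)\big).$$
Thus $\|\zeta_t\|\le\omega_t|e_t^\circ|/(4B_t)$. It follows that $\|n_t\|\le1$ and $\sum_t\mathbb E_t\|n_t\|^2\le\sum_tv_t/16\le\iota$. The third property in (5) gives
$$\sum_t\|k_t\|\le\frac18\Big(\frac{2^{-i}Z}{\sqrt d}+\frac C{B_1}\Big)\le1 .$$
So (3) holds. Theorem 1 yields $\|u_t\|\le\beta$ and $\sum_t\alpha_t\|u_t\|_{A_t}^2\le4\beta^2$.

**Step (ii): regret in one round.** Put $E_t=8N\sqrt{D\operatorname{tr}A_t}\,\|u_t\|_{A_t}$. Since $A^{(\ell)}\preceq2NA_t$, Part 4 of Lemma 1 shows that
$$\langle\hat x-x,\theta_t\rangle\le\gamma_\ell\quad\Longrightarrow\quad|\langle x-\hat x,\theta_\star-\theta_t\rangle|\le\gamma_\ell/2+E_t. \tag{6}$$
Let $\gamma=\langle\hat x-x_{t,\star},\theta_t\rangle\in[0,2]$, and take the largest $\ell$ with $\gamma_\ell\ge\gamma$. By (6), $\Delta_t(\hat x)\le\gamma_\ell/2-\gamma+E_t$. Either $\gamma>\gamma_\ell/2$, or $\ell=N$ and $\gamma_\ell\le1/T$. In both cases $\Delta_t(\hat x)\le1/T+E_t$.

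By (6) again, an arm listed at level $\ell$ is worse than $\hat x$ by at most $\frac32\gamma_\ell+E_t=3\beta s_\ell+E_t$. Averaging over the proposal and using Part 3 of Lemma 1,
$$\Delta_t(p_{t,i})\le\frac1T+9\beta\operatorname{tr}A_t+\frac32E_t .$$

**Step (iii): summation.** Cauchy–Schwarz, Theorem 1 and $D=O(d\iota)$ give
$$\sum_t\alpha_t\Delta_t(p_{t,i})\le1+36\beta d\iota+12N\sqrt{D\cdot4d\iota\cdot4\beta^2}=O(d\beta\iota^2).$$
The implied constant does not depend on $c_0$. Since $1/\alpha_t\le8(2^i+H_{T,i}/\Gamma)$, the lemma follows for large enough $c_0$. ∎

*Proof for a nonlinear link.* In this proof, let
$$\lambda_t=\langle a_t,\theta_\star-\theta_t\rangle=s_t\langle z_t,u_t\rangle,\qquad\psi_t=\mu(\langle a_t,\theta_\star\rangle)-\mu(\langle a_t,\theta_t\rangle).$$

**Step (i): the signal.** By Lemma 6, $\psi_t$ has the sign of $\lambda_t$, and $\dot\mu_t|\lambda_t|/\eta\le|\psi_t|\le|\lambda_t|$. Also $A_tV_t^{1/2}=(\dot\mu_t/\eta)z_ta_t^\top$. So (2) holds with $\bar w_t=\psi_tz_t$, and
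$$\alpha_t\psi_t^2\le\alpha_t\psi_t\lambda_t\le P_t .$$
Let $J_t=\alpha_t\mathbf 1\{x_t=a_t\}/p_t(a_t)$. Then $\mathbb E_tJ_t=\alpha_t$ and $J_t\le1/(8B'_t)\le1/(48\beta)$. With $\zeta_t=J_t(\psi_t+\xi_t(a_t)+\varepsilon_t)z_t$, take
$$n_t=\zeta_t-\mathbb E_t\zeta_t,\qquad k_t=(\alpha_t\xi_t(a_t)+J_tc_t)z_t .$$
Then $\|n_t\|\le1$. Since $2^i\ge Z$, we have $\sum_t\alpha_t\|\xi_t\|_\infty\le1/8$ and $\sum_t\|k_t\|\le1$.

**Step (ii): the noise.** We have
$$\mathbb E_t\|n_t\|^2\le\mathbb E_t[J_t^2\sigma_t^2]+\frac{\alpha_t(\psi_t+\xi_t(a_t))^2}{48\beta}\le\mathbb E_t[J_t^2\sigma_t^2]+\frac{P_t}{24\beta}+\alpha_t\|\xi_t\|_\infty .$$
In a fine round, $\mathbb E_t[J_t^2\sigma_t^2]\le v_t/64$, because $\omega_t=1$ and $\mathbb E_t\sigma_t^2\le\mathbb E_t(e_t^\circ)^2$.

In a coarse round, $\dot\mu_t\le R_s\beta s_t\dot\mu_t\le\eta^2\beta\operatorname{tr}A_t$. Moreover,
$$\dot\mu(\langle a_t,\theta_\star\rangle)\le3\dot\mu_t+R_s^2\psi_t\lambda_t .$$
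This follows from the first inequality of Lemma 6 if $R_s|\lambda_t|\le1$, and from the second otherwise. Assumption 4 and $\bar g/(8\bar B)\le1/(24\eta^2\beta d)$ now give
$$\mathbb E_t[J_t^2\sigma_t^2]\le\frac{\alpha_t\bar g}{8\bar B}\big(\dot\mu(\langle a_t,\theta_\star\rangle)+\|\xi_t\|_\infty\big)\le\frac{\alpha_t\operatorname{tr}A_t}{8d}+\frac{P_t}{24\beta}+\alpha_t\|\xi_t\|_\infty .$$
Summing, with Lemma 2 and the unconditional part of Theorem 1,
$$\sum_{t\le\tau}\mathbb E_t\|n_t\|^2\le\frac\iota4+\frac\iota2+\frac14+\frac1{12\beta}\sum_{t\le\tau}P_t .$$
So (3) holds, and $\|u_t\|\le\beta$ for all $t$.

**Step (iii): regret.** By the choice of $a_t$,
$$\langle a_t,\theta_t\rangle-\beta s_t\le\langle a_t,\theta_\star\rangle\le\langle x_{t,\star},\theta_\star\rangle\le\langle a_t,\theta_t\rangle+\beta s_t .$$
In a fine round, the slope between the two middle values is at most $3\dot\mu_t$. Hence $\Delta_t(a_t)\le6\beta\eta\operatorname{tr}A_t$. In a coarse round, $\Delta_t(a_t)\le2\le2\kappa R_s\beta\eta\operatorname{tr}A_t$. Using $\sum_t\alpha_t\operatorname{tr}A_t\le4d\iota$,
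$$\mathrm{Reg}_i\le192\,\eta d\beta\iota\Big[(1+\kappa R_s)2^i+\max_t\frac{B_t}{q_{t,i}}+\max_t\frac{\kappa R_s\bar B}{q_{t,i}}\Big].$$
Each maximum is at most $H_{T,i}/\Gamma$, which proves the lemma. ∎

### C.3 Regret of the Master

**Lemma 4.** For every $i\in[N]$,
$$\overline{\mathrm{Reg}}\le\mathrm{Reg}_i-\tfrac14H_{T,i}+2Z+O(\iota^2G_T).$$

*Proof.*

**Step (i): sizes of the estimates.** We have
$$q_{t,j}\chi_{t,j}=\big(1-p_t(x_t)\big)\frac{q_{t,j}p_{t,j}(x_t)}{p_t(x_t)}-q_{t,j}\big(1-p_{t,j}(x_t)\big).$$
As a vector in $j$, this is a difference of two nonnegative vectors, each of total mass $1-p_t(x_t)\le\omega_t$. Hence $q_{t,j}|\chi_{t,j}|\le\omega_t$ and $\sum_jq_{t,j}^2\chi_{t,j}^2\le2\omega_t^2$.

Let $b_{t,j}=H_{t,j}-H_{t-1,j}$. Then $q_{t,j}b_{t,j}=G_t(1-H_{t-1,j}/H_{t,j})\le G_t$. Since $H_{T,j}/H_{1,j}\le NTG_T/G_1\le NT^{3/2}$,
$$\sum_tq_{t,j}b_{t,j}\le G_T\big(1+\log(NT^{3/2})\big)\le2\iota G_T .$$

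**Step (ii): regret on the estimates.** Put $R(q)=-\sum_j\log q_j\ge0$, $\Phi_0=0$, and
$$\Phi_t=\max_{q\in\mathcal Q}\Big\{\Big\langle q,\sum_{s\le t}y_s\Big\rangle-4G_tR(q)\Big\}.$$
Let $F_t$ be the objective in Step 2 of Algorithm 1. As $G_t$ is nondecreasing, $F_t(q_t)\le\Phi_{t-1}+\langle q_t,\bar y_t\rangle$. For $q\in\mathcal Q$ and $\rho_j=q_j/q_{t,j}$, first-order optimality gives
$$F_t(q)\le F_t(q_t)-4G_t\sum_j(\rho_j-1-\log\rho_j).$$
The numbers $a_j=q_{t,j}(y_{t,j}-\bar y_{t,j})/(4G_t)$ satisfy $|a_j|\le1/2$. For such numbers,
$$\max_{\rho>0}\{a_j(\rho-1)-(\rho-1-\log\rho)\}=-a_j-\log(1-a_j)\le a_j^2 .$$
Therefore
$$\Phi_t-\Phi_{t-1}-\langle q_t,y_t\rangle\le4G_t\sum_ja_j^2\le\frac{\omega_t^2e_t^2}{G_t}+\frac12\langle q_t,b_t\rangle .$$
Sum over $t$, using Step (i), Lemma 2, and $R\le N\iota$ on $\mathcal Q$. Because $\langle q_t,\chi_t\rangle=0$, every $q\in\mathcal Q$ satisfies
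$$\sum_jq_j\Big[\sum_t\big(\langle p_{t,j}-p_t,h_t\rangle+\chi_{t,j}e_t\big)+H_{T,j}\Big]\le O(\iota^2G_T). \tag{7}$$

**Step (iii): from estimates to means.** Direct computation gives
$$\langle p_{t,j}-p_t,h_t\rangle+\mathbb E_t[\chi_{t,j}e_t^\circ]=\Delta_t(p_t)-\Delta_t(p_{t,j})+\langle p_{t,j}-p_t,\xi_t\rangle,$$
and the last term is at least $-2\|\xi_t\|_\infty$.

The sequence $H_{t,j}$ is nondecreasing, $\mathcal F_t$-measurable and at least $\Gamma B_t/q_{t,j}$. So $Y_t=\Gamma\chi_{t,j}e_t^\circ/H_{t,j}$ has $|Y_t|\le1$ and $\mathbb E_tY_t^2\le v_t$. By Lemma 5 for $\pm Y_t$, all partial sums of $Y_t-\mathbb E_tY_t$ lie in $[-17\iota,17\iota]$. Summation by parts gives
$$\Big|\sum_t\big(\chi_{t,j}e_t^\circ-\mathbb E_t[\chi_{t,j}e_t^\circ]\big)\Big|\le\frac{34\iota H_{T,j}}{\Gamma}.$$
Also $\sum_t|\chi_{t,j}c_t|\le C\max_tq_{t,j}^{-1}\le H_{T,j}/\Gamma$. As $\Gamma\ge70\iota$, the bracket in (7) is at least
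$$\overline{\mathrm{Reg}}-\mathrm{Reg}_j-2Z+\tfrac12H_{T,j}.$$
Take $q_j=1/(NT)$ for $j\ne i$. Then $q_i\ge1/2$ and $\sum_{j\ne i}q_j\mathrm{Reg}_j\le2$, and the lemma follows. ∎

### C.4 Completing the Proofs

Since $Z\le2T\le2^N$, some $i\in[N]$ satisfies $Z'\le2^i\le2\max\{Z',1\}$. For this $i$, the terms $H_{T,i}/4$ in Lemmas 3 and 4 cancel, leaving
$$\overline{\mathrm{Reg}}\lesssim_{\log}d(1+\kappa R_s)(Z'+1)+dB_T+\kappa R_sd\bar B. \tag{8}$$
Lemma 5, applied to $\Delta_t(x_t)/2$, gives $\mathrm{Reg}(T)\le2\,\overline{\mathrm{Reg}}+2\iota$.

**Theorem 2.** Here (8) reads $\overline{\mathrm{Reg}}\lesssim_{\log}\sqrt d\,Z+dB_T$. Part 2 of Lemma 2 gives the first bound. Part 3 gives
$$\overline{\mathrm{Reg}}\lesssim_{\log}\sqrt d\,Z+d(C+1)+d\sqrt{\overline{\mathrm{Reg}}/\Delta_{\min}} .$$
The second bound follows because $X\le a\sqrt X+b$ implies $X\le a^2+2b$.

**Theorem 3.** By (8) and Part 2 of Lemma 2,
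$$\mathrm{Reg}(T)\lesssim_{\log}d\sqrt\Lambda+\kappa d(Z+C+1)+\kappa d^2\bar g .$$
Assumption 4 and the second inequality of Lemma 6 give
$$\Lambda\le\sum_tg_t\dot\mu_{t,\star}+\bar gR_s\mathrm{Reg}(T)+\bar gZ .$$
Substitute this, use $\sqrt{\bar gZ}\le\bar g+Z$, and solve the quadratic inequality in the same way. ∎

## D Proof of Theorem 4: Regret Lower Bounds

**Part 1.** Let $\sigma=\sqrt{\Lambda_0/T}$ and $\epsilon=d/(4\sqrt T)\le1/4$. Use the arms $\{\pm1/\sqrt d\}^d$ and $\theta_\star=\sigma\epsilon v/\sqrt d$, with $v$ uniform on $\{\pm1\}^d$. Rewards take the values $\pm\sigma$.

Flipping one coordinate of $v$ changes each reward probability by $\epsilon/d$. The laws of the two histories then have KL divergence at most $5T\epsilon^2/d^2=5/16$. By Pinsker's inequality, their total variation distance is below $1/2$. So each coordinate of each $x_t$ has the wrong sign with probability at least $1/4$. Each such error costs $2\sigma\epsilon/d$, and the total is at least $T\sigma\epsilon/2=d\sqrt{\Lambda_0}/8$.

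**Part 2.** Hoeffding's inequality for random sign vectors gives $2T$ unit vectors whose pairwise inner products lie in $[-\gamma,\gamma]$. Use them as arms, and let $\theta_\star$ be one of them, chosen uniformly. There is no noise.

During the first $n=\lfloor Z_0/\gamma\rfloor$ rounds, set $\xi_t(x)=-\langle x,\theta_\star\rangle$ for every $x\ne\theta_\star$. All other perturbations are zero. In these rounds the learner sees only zeros until it pulls $\theta_\star$, so it misses that arm with probability at least $1/2$. Every other arm has gap at least $1/2$. The expected regret is at least $n/4\ge Z_0/(8\gamma)$.

**Part 3.** Use the standard basis as arms, with $\theta_\star$ a uniformly random basis vector and no noise. The adversary erases the first $\lfloor C\rfloor$ nonzero rewards.

Consider $n=\lfloor d/2\rfloor\lfloor C\rfloor$ rounds of all-zero feedback. By Markov's inequality, with probability at least $1/2$ the optimal arm is pulled at most $\lfloor C\rfloor$ times. On that event the real run coincides with this one. Its regret is then at least $n-\lfloor C\rfloor=\Omega(dC)$. ∎

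## E Technical Lemmas

**Lemma 5 (Freedman-type inequality).** For any filtration, let $Y_t$ be $\mathcal F_{t+1}$-measurable with $|Y_t|\le1$. With probability at least $1-e^{-\iota}$, for all $\tau$,
$$\sum_{t\le\tau}(Y_t-\mathbb E_tY_t)\le\sum_{t\le\tau}\mathbb E_tY_t^2+\iota .$$
If $Y_t\in[0,1]$, each of the bounds $\sum Y_t\le2\sum\mathbb E_tY_t+\iota$ and $\sum\mathbb E_tY_t\le2\sum Y_t+4\iota$ holds for all partial sums with the same probability.

*Proof.* Since $e^y\le1+y+y^2$ for $y\le1$, we have $\mathbb E_te^{Y_t}\le\exp(\mathbb E_tY_t+\mathbb E_tY_t^2)$. Ville's inequality gives the first claim. For the other two, apply it to $Y_t$ and to $-Y_t/2$, and use $Y_t^2\le Y_t$. ∎

**Lemma 6 (Self-concordance).** Under Assumption 2, for all $z,z'\in[-S,S]$,
$$\dot\mu(z')\le e^{R_s|z'-z|}\dot\mu(z),\qquad|\dot\mu(z')-\dot\mu(z)|\le R_s|\mu(z')-\mu(z)|,$$
$$|\mu(z')-\mu(z)|\ge\frac{\dot\mu(z)|z'-z|}{1+R_s|z'-z|}.$$

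*Proof.* The first two follow by integrating $|(\log\dot\mu)'|\le R_s$ and $|\ddot\mu|\le R_s\dot\mu$. The third follows from the first and $\int_0^1e^{-av}\,dv\ge1/(1+a)$. ∎

## F Comparison with Prior Art

**Variance and corruption.** Kim et al. (2026), Yu et al. (2025) and Tani and Futami (2026) obtain additive corruption terms from a known budget and per-round information about the noise. The last two allow heavy tails, which we do not. Zhao et al. (2021) allow unknown corruption with observed variances, but their bounds are multiplied by $Z^2$.

**Weak corruption and misspecification.** Liu et al. (2024) separate the rates $\sqrt d\,Z$ and $dC$ for a fixed arm set. For changing arm sets, Foster et al. (2020) obtain $\widetilde O(d\sqrt T+\epsilon\sqrt d\,T)$, where $\epsilon$ is the root mean square of $\|\xi_t\|_\infty$, so that $Z\le\epsilon T$. Gap-dependent bounds that are additive in unknown corruption are available for a fixed arm set (Lee et al., 2021; Wei et al., 2022; see also Zhao and Tan, 2026). Theorem 2 allows adaptive arm sets and keeps the uncorrupted rate $d^2/\Delta_{\min}$ of Abbasi-Yadkori et al. (2011). Di and Gu (2026) obtain $\widetilde O(d\sqrt T+dC)$ for adversarial reward vectors with known $C$, a setting that we do not cover.

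**Borrowed ideas.**

- Our update follows the one-pass estimator of Zhang et al. (2025). Its normalization is the confidence weight of He et al. (2022) with the cap removed.
- The trace argument in Appendix A comes from the Hessian potential lemma of Kim et al. (2026). The passage from played-arm to optimal-arm curvature is due to Abeille et al. (2021).
- Lykouris et al. (2018) introduced subsampling as a defense against weak corruption.
- The master uses the optimistic log-barrier method of Wei and Luo (2018) and the doubly robust estimates of Dudík et al. (2011). Its bonus follows the negative-regret technique of Agarwal et al. (2017), Foster et al. (2020) and Lee et al. (2020).
- Centered update directions appear in Krishnamurthy et al. (2018). The potential $\operatorname{tr}M^{1/2}$ appears in Duchi et al. (2011) and in the duality for factorization norms of Matoušek et al. (2020).

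To our knowledge, Lemma 1 and its use against corruption are new.
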